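# Approximating Max Sat within 0.84 − ε, in Parallel

Claude

*Autonomous unpublished manuscript*

## Abstract

Trevisan showed that weighted Max Sat is (3/4 − ε)-approximable in NC. The best ratio proved since then, even for sequential algorithms, is the 0.833334 of Deng, whose analysis rests on 150,992 machine-checked certificates. We show that weighted Max Sat, with clauses of arbitrary lengths, is (0.84 − ε)-approximable in deterministic NC for every fixed ε > 0. A randomized version uses a linear number of processors and can be run sequentially in quasi-linear time. The improvement comes from a rounding scheme for the standard semidefinite relaxation that satisfies each clause with probability at least 0.84 times its fractional value. The analysis reduces to elementary inequalities, all of which are proved in the text.

## 1 Introduction

An instance of Max Sat is a collection of weighted disjunctive clauses, and the goal is to find an assignment that satisfies as much weight as possible. Goemans and Williamson [GW94] obtained the ratio 3/4 by rounding a linear program. Trevisan [Tre98] converted that program into a positive one. He deduced that the ratio 3/4 − ε can be reached in NC, in RNC with linearly many processors, and sequentially in quasi-linear time.

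The linear program has integrality ratio 3/4, and the known better algorithms use semidefinite programming. Their difficulty lies in the mixture of clause lengths. Short clauses need strongly correlated rounding, whereas correlation can make all the literals of a long clause false together. A line of work starting with [GW95] led to the ratio 0.7968 of Avidor, Berkovitch and Zwick [ABZ05]. In December 2026 Deng [Den26] proved 0.801 by closed-form calculations, and 0.833334 with a large formal computation.

**The Max Sat problem.** We prove the ratio 0.84 − ε in deterministic NC for fixed ε, in RNC with linearly many processors, and in randomized quasi-linear time (Theorem 9). To our knowledge this exceeds every ratio previously proved for polynomial-time algorithms. The central step is Theorem 7, which shows that the standard semidefinite relaxation has integrality ratio at least 0.84.

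**The rounding scheme.** We remove from each vector its component along the vector that represents truth, and cut the remainders with a random hyperplane. The removed component determines the bias of a coin, and the side of the hyperplane shifts this bias up or down. The shifts are jointly symmetric, so all terms of odd degree disappear from the failure probability of a clause.

Two further observations make the analysis short. In a shortest counterexample no two literals are nearly identical, which permits a better linear bound on the arcsine. Also, a single inequality controls the weighted sum of all the covariances in a clause. Together they leave one real parameter for each clause length.

**Related results.** Using a random projection to bias independent coins is the RPR² method of Feige and Langberg [FL06]. Treating the component along the truth vector separately goes back at least to Lewin, Livnat and Zwick [LLZ02]. Our bias function comes from a family used by Asano and Williamson [AW02] to round linear programs. The closest analysis is Deng's, which adds noise to hyperplane rounding and bounds the failure probability by a quadratic function of the outcomes. We also use quadratic bounds.

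The parallel solver is not a new idea. It follows Arora and Kale [AK07] and Steurer [Ste10], and Li and O'Donnell [LO16] showed that the value of the relaxation can be approximated in NC. We include a proof of the version that we need. For bounded clause length, generic rounding [RS09] approaches the integrality ratio, but does not tell us its value.

No ratio above 7/8 is possible unless P = NP [Hås01]. Under the Unique Games Conjecture the same holds for 0.8734 [BHPZ26]. A second algorithm in [ABZ05] has a conjectured ratio of 0.8434. That conjecture is unproved, and our bound does not reach it.

### Organization of the paper

Section 2 fixes notation and recalls some tools, and Section 3 solves the relaxation in parallel. Section 4 defines the rounding scheme, which is analysed in Section 5. The algorithms are assembled in Section 6, and Section 7 lists some open questions.

## 2 Preliminaries

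An instance has nonempty clauses $C_1,\dots,C_m$ with nonnegative weights $\omega_1,\dots,\omega_m$ over variables $x_1,\dots,x_n$. Its optimum is $\mathsf{opt}$, and $N$ is the number of occurrences of literals. After removing tautologies and repeated literals, we may assume that the variables of each clause are distinct. As usual, an arithmetic operation on the input weights has unit cost.

We encode true by $1$ and false by $-1$, and use an extra sign $s_0=1$. For a clause $C$, let $I(C)$ consist of $0$ and the indices of the variables of $C$.

**Definition 1 (Agreement)** *Let $\mathbf v_0,\dots,\mathbf v_n$ be unit vectors. A distribution $\mu$ on assignments $\mathbf s$ to the variables of $C$* agrees *with the vectors if $\mathbf E_\mu[s_as_b]=\langle \mathbf v_a,\mathbf v_b\rangle$ for all $a,b\in I(C)$. We write $\mu(C)$ for the probability that $C$ is satisfied under $\mu$.*

The standard semidefinite relaxation maximizes $\sum_j\omega_j\mu_j(C_j)$ over unit vectors and distributions $\mu_j$ that agree with them.

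Put $A(\rho)=\frac2\pi\arcsin\rho$. If two jointly Gaussian standard variables have correlation $\rho$, the product of their signs has expectation $A(\rho)$ (see [GW95]). We need two linear bounds:

$$A(\rho)\le 1.2\rho+0.3733\quad(-1\le\rho\le1),\tag{1}$$

$$A(\rho)\le 0.76\rho+0.0473\quad(-1\le\rho\le0.923).\tag{2}$$

On $[-1,0]$ the function $A(\rho)-g\rho$ is concave, with its maximum at $\rho=-\sqrt{1-4/(\pi g)^2}$. The maximum is $0.37321\ldots$ for $g=1.2$ and is below $0.04727$ for $g=0.76$. For $\rho\ge0$ the function is convex, so only the right endpoints remain to be checked. There $A(1)=1$ and $A(0.923)<0.7486$.

**Theorem 2 (Matrix multiplicative weights, see [AK07])** *Let $A_1,\dots,A_R$ be symmetric $d\times d$ matrices of operator norm at most 1, and let $0<\eta\le1/2$. Let $Z_r$ be $\exp(\eta\sum_{l<r}A_l)$ divided by its trace. Then every positive semidefinite $Z$ of trace 1 satisfies*
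$$\sum_r \langle A_r,Z-Z_r\rangle\le\eta R+(\ln d)/\eta .$$

**Theorem 3 ([ABI86])** *For fixed $r$, a sample space of size $n^{O(r)}$ for $n$ unbiased, $r$-wise independent bits can be constructed in* NC.

## 3 On Solving the Relaxation in Parallel

Only clauses of bounded length will enter the relaxation.

**Theorem 4** *Consider an instance of total weight at most 1 whose clauses have at most 44 literals. Given $\epsilon>0$, one can compute unit vectors for which there are a set $J$ of clauses and agreeing distributions $\mu_j$, $j\in J$, with*
$$\sum_{j\in J}\omega_j\mu_j(C_j)\ge\mathsf{opt}-O(\epsilon).$$
*The parallel time is $\mathrm{poly}(1/\epsilon,\log N)$. A deterministic algorithm uses polynomially many processors. A randomized one uses $O(N)$ processors, succeeds with probability at least $1-\epsilon$, and returns vectors with $\mathrm{poly}(1/\epsilon,\log N)$ nonzero coordinates each.*

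PROOF: We may assume that $\epsilon$ is small. Discard the clauses of weight below $\epsilon/m$. Let $I_j=I(C_j)$ and $d_a=\sum_{j:a\in I_j}\omega_j$. An index with $d_a=0$ receives a new orthogonal unit vector and is ignored from now on. Put $D=\mathrm{diag}(d_a)$, $\Delta=\operatorname{tr}D\le45$ and $\Lambda=\epsilon^{-2}$. Define
$$f(Y)=\sum_j\omega_j\max_\mu\Big(\mu(C_j)-\Lambda\big\|\mathbf E_\mu[\mathbf s\mathbf s^T]-Y_{I_j\times I_j}\big\|_1\Big),$$
where the norm is entrywise. The function $f$ is concave. An optimal assignment gives a positive semidefinite matrix $Y^*$ with unit diagonal and $f(Y^*)\ge\mathsf{opt}-\epsilon$.

Solving one linear program of constant size per clause gives a symmetric supergradient $G=\sum_j\omega_jG^{(j)}$. Here $G^{(j)}$ is supported on $I_j\times I_j$ and has entries in $[-\Lambda,\Lambda]$. By Cauchy–Schwarz, $D^{-1/2}GD^{-1/2}$ has norm at most $45\Lambda$.

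Run the iteration of Theorem 2 with $\eta=\epsilon^3$ and $R=\lceil\eta^{-2}\ln(n+1)\rceil$. In round $r$, let $Y_r=\Delta D^{-1/2}Z_rD^{-1/2}$. Compute vectors whose Gram matrix $\tilde Y_r$ satisfies
$$|(\tilde Y_r-Y_r)_{ab}|\le\eta\,\big(1+(Y_r)_{aa}+(Y_r)_{bb}\big).\tag{3}$$
Take a supergradient $G_r$ at $\tilde Y_r$, and set $A_r=D^{-1/2}G_rD^{-1/2}/(45\Lambda)$. Since $\sum_ad_a(Y_r)_{aa}=\Delta$, we have
$$f(Y^*)-f(\tilde Y_r)\le\langle G_r,Y^*-Y_r\rangle+O(\Lambda\eta).$$
Apply Theorem 2 with $Z=D^{1/2}Y^*D^{1/2}/\Delta$. By concavity, the average $\bar Y$ of the $\tilde Y_r$ has $f(\bar Y)\ge\mathsf{opt}-O(\epsilon)$. Concatenating and scaling the vectors of all the rounds gives vectors for $\bar Y$.

To obtain (3), observe that $Y_r$ is, up to a scalar, the Gram matrix of the columns of $\exp(\frac\eta2\sum_{l<r}A_l)D^{-1/2}$. The exponent has $O(N)$ nonzero entries and norm at most $\eta R$. A Taylor polynomial suffices, with degree and bit precision $\mathrm{poly}(1/\epsilon,\log N)$. This gives the deterministic algorithm.

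The randomized algorithm multiplies on the left by a fresh, suitably scaled matrix of random signs with $O(\eta^{-2}\log(N/\epsilon))$ rows. By the Johnson–Lindenstrauss lemma [Ach03], this preserves the squared lengths of the columns and of their pairwise sums within relative error $\eta/10$, except with probability $\epsilon/R$. These lengths determine the normalizing trace and the inner products to the accuracy (3). Only sparse matrix-vector products are then needed.

It remains to obtain exact agreement. Let $\mu_j$ attain the maxima in $f(\bar Y)$, and let $e_j$ be the corresponding $\ell_1$ errors. Then $\sum_j\omega_j\mu_j(C_j)\ge\mathsf{opt}-O(\epsilon)$ and $\sum_j\omega_je_j=O(\epsilon^2)$. So $J=\{j:e_j\le\epsilon\}$ omits weight $O(\epsilon)$.

Normalize the vectors, replacing any zero vector by an arbitrary unit vector. The errors on $J$ remain $O(\epsilon)$. Next replace each $\mathbf v_a$ by $\sqrt{1-\zeta}\,\mathbf v_a+\sqrt\zeta\,\mathbf e_a$, where the $\mathbf e_a$ are new orthonormal vectors and $\zeta$ is a sufficiently large constant times $\epsilon$. For $j\in J$, the Gram matrix on $I_j$ becomes
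$$(1-\zeta)\,\mathbf E_{\mu_j}[\mathbf s\mathbf s^T]+\zeta(\mathrm{Id}+E),$$
where $E$ has zero diagonal and $\|E\|_1\le1$. The matrix $\mathrm{Id}+E$ is the moment matrix of the distribution with density $1+\sum_{a<b}E_{ab}s_as_b$ relative to the uniform one. Mixing this distribution into $\mu_j$ with weight $\zeta$ gives agreement, at a total cost of $O(\epsilon)$. □

## 4 The Rounding Scheme

Let $\gamma=1.04$ and $c=\frac12e^{0.52}=0.84101\ldots$. For $p\in[0,1]$ write $q=1-p$ and $\sigma=\sqrt{pq}$, and define
$$h(p)=\begin{cases}ce^{-\gamma p}&p\le1/2,\\ 1-ce^{-\gamma q}&p\ge1/2,\end{cases}\qquad\quad
\delta(p)=\begin{cases}\frac23\sigma&0.04<p<0.96,\\0&\text{otherwise.}\end{cases}$$

**Definition 5 (Rounding)** *Given unit vectors $\mathbf v_0,\dots,\mathbf v_n$, put $p_i=(1+\langle\mathbf v_0,\mathbf v_i\rangle)/2$.*

1. *Draw a standard Gaussian vector $\mathbf g$. Let $\xi_i$ be the sign of $\langle\mathbf g,\mathbf v_i-\langle\mathbf v_0,\mathbf v_i\rangle\mathbf v_0\rangle$.*
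2. *Independently for each $i$, make $x_i$ false with probability $h(p_i)+\delta(p_i)\xi_i$.*

Give the literal $\neg x_i$ the parameters $1-p_i$ and $-\xi_i$. Since $h(1-p)=1-h(p)$ and $\delta(1-p)=\delta(p)$, the formula in step 2 applies to every literal. Lemma 6(b), used for a literal and for its negation, shows that the formula is a probability. We call a literal *active* if $\delta(p)>0$.

The following notation is convenient:
$$t=|2p-1|,\qquad \tau=e^{0.52t}-1,\qquad\lambda=1/h,\qquad K(p)=ce^{-\gamma p}/h(p).$$
For $p\le1/2$ we have $h=(1+\tau)/2$ and $K=1$. For $p\ge1/2$ we have $h=(1-\tau)/2$ and $K=1/(1-\tau^2)$. In both cases $h'=-\gamma(1+\tau)/2$. Moreover,
$$0.52t+0.1352t^2\le\tau\le0.683t,\qquad \tau^2\ge0.2704t^2+0.1406t^3.\tag{4}$$
Set $\lambda_0=1.239$. Since $h(0.04)=0.80674\ldots$, every active literal has $\lambda\ge\lambda_0$.

**Lemma 6** *The following hold for $p\in[0,1]$.*

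- *(a) $h$ is at most each of $0.16+0.84q$, $\;0.1683+0.7484q$ and $0.19+0.654q$.*
- *(b) $h+\delta\le\min\{0.96,\ 1-0.305\sigma^2\}$.*
- *(c) $\lambda^2q\le\min\{2.04,\ 1.451+1.332p\}$.*
- *(d) If $p\ge0.04$ and $0\le y\le q$, then*
$$\lambda_0(2\lambda-\lambda_0)\,p\,(q-y)\ \ge\ (1.7-8y)p-0.015-4.5\,(K(p)-1).$$

PROOF: (a) As a function of $q$, $h$ is concave on $[0,1/2]$. The three lines lie above its tangents at $q=0.04$, $0.15$ and $0.28$, respectively. On $[1/2,1]$ it is convex, and all three lines exceed $c$ at $q=1$.

(b) We have $h\le ce^{-\gamma p}\le0.8411-0.8746p+0.455p^2$. The bounds $\frac23\sigma\le\sigma^2+\frac19$ and $\frac23\sigma\le\frac56\sigma^2+\frac2{15}$ give, respectively,
$$h+\delta\le0.9523+0.1254p-0.545p^2<0.96,$$
$$h+\delta+0.305\sigma^2\le0.9745+0.2638p-0.6833p^2<1.$$

(c) On $[0,1/2]$ the function $\lambda^2q=qe^{2\gamma p}/c^2$ increases to 2. The function $(1.451+1.332p)e^{-2\gamma p}$ is convex, and its tangent at $1/4$ is $e^{-0.52}(2.37868-2.37872p)$. On $[0,1/2]$ this tangent is at least $2.3786\,e^{-0.52}q$, which exceeds $q/c^2$.

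For $p\ge1/2$ we have $\lambda^2q=2(1-t)/(1-\tau)^2$. The denominator is convex in $t$, and its tangent at $t=0.4$ is at least $0.984(1-t)$. Hence $\lambda^2q\le2.04<1.451+1.332p$.

(d) Both sides are affine in $y$, so it suffices to check $y=q$ and $y=0$.

Let $y=q$. The left side is zero, and there is nothing to prove unless $1.7-8q>0$. In that case $p>1/2$ and $t>0.575$. By (4) and the tangents of $t^2$ and $t^3$ at 1,
$$4.5(K-1)\ge1.216t^2+0.632t^3\ge4.328t-2.48\ge4t-2.3=1.7-8q .$$

Let $y=0$ and $p\le1/2$. The function $\varphi=\lambda_0(2\lambda-\lambda_0)q$ is concave, because $\varphi''=2\lambda_0\gamma\lambda(\gamma q-2)$. Its values at $0.04$, $0.16$ and $0.5$ exceed $1.4749$, $1.6335$ and $1.7104$. So $\varphi\ge1.422+1.32p$ on $[0.04,0.16]$, and $\varphi\ge1.595+0.23p$ on $[0.16,0.5]$. On these intervals $p\varphi-1.7p+0.015$ is at least
$$1.32p^2-0.278p+0.015\qquad\text{and}\qquad0.23p^2-0.105p+0.015,$$
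respectively. Both have negative discriminant.

Let $y=0$ and $p\ge1/2$. By (4), the left side is at least
$$(1-t^2)\Big(0.855+\frac{1.239\,\tau}{1-\tau}\Big)\ge(1-t^2)(0.855+0.644t+0.5t^2).$$
So the left side exceeds the right side by at least
$$0.02-0.206t+(0.861-0.012t-0.5t^2)\,t^2 .$$
For $t\le0.7$ this is at least $0.02-0.206t+0.6t^2>0$. For $t\ge0.7$ it is at least $0.02-0.206t+0.349t^2>0$. □

## 5 Analysis of the Rounding

**Theorem 7 (Random rounding)** *Let $C$ be a clause of any length, and let $\mu$ agree with the vectors. Then the assignment of Definition 5 satisfies $C$ with probability at least $0.84\,\mu(C)$.*

Number the literals of $C$ from 1 to $k$. From now on, subscripts refer to these literals. Let $b_i\in\{0,1\}$ indicate that literal $i$ is true under $\mu$, so that $\mathbf Eb_i=p_i$. Put
$$y=1-\mu(C),\qquad c_{ij}=\mathrm{Cov}(b_i,b_j).$$
The components orthogonal to $\mathbf v_0$ of the vectors of two literals have inner product $4c_{ij}$. For active literals this gives $\mathbf E[\xi_i\xi_j]=A(\rho_{ij})$, where $\rho_{ij}=c_{ij}/(\sigma_i\sigma_j)$. The clause fails with probability
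$$Q=\mathbf E\prod_i(h_i+\delta_i\xi_i).$$

We must show that $Q\le0.16+0.84y$. For $k=1$ this is Lemma 6(a). For $k\ge2$ we prove by induction the stronger bound
$$Q\le0.16+0.63y.\tag{5}$$

### 5.1 Clauses with two literals

**Lemma 8** *Inequality (5) holds for $k=2$.*

PROOF: If a literal is inactive, then $Q=h_1h_2$. Suppose that $p_2\le0.04$. Since $q_1\le p_2+y$, Lemma 6(a) gives
$$Q\le h(p_2)(0.1683+0.7484p_2)+0.63y.$$
The first term increases on $[0,0.04]$ and is below $0.15995$ at $0.04$. If instead $p_1\ge0.96$ and $p_2>0.04$, then $Q\le h(0.96)h(0.04)<0.156$. By symmetry, we may now assume that both literals are active.

By (1),
$$Q\le h_1h_2+\tfrac49\big(1.2(y-q_1q_2)+0.3733\,\sigma_1\sigma_2\big).$$
The coefficient of $y$ is below $0.63$. It therefore suffices to bound this expression at the smallest possible value, $y=\max\{0,1-p_1-p_2\}$.

Put $r=\min\{p_1p_2,q_1q_2\}$ and $d=|p_1+p_2-1|$. Then $y-q_1q_2=-r$, and
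$$\sigma_1\sigma_2=\sqrt{r(r+d)}\le r/1.84+0.46(r+d).$$
So the expression is at most
$$\Phi(p_1,p_2)=h_1h_2-0.3668\,r+0.0764\,d .$$
We bound $\Phi$ on the whole unit square, assuming $p_1\ge p_2$.

*Case $p_1+p_2=1$.* Here $4\Phi=1-\tau^2-0.3668(1-t^2)$. By (4),
$$4\Phi\le0.6332+0.0964t^2-0.1406t^3\le0.6332+\frac{4(0.0964)^3}{27(0.1406)^2}<0.64 .$$

*Case $p_1+p_2>1$.* Here $t_1\ge t_2$, so
$$\partial\Phi/\partial p_1\le-0.52(1+\tau_2)h_2+0.3668q_2+0.0764 .$$
For $p_2\le1/2$ the right side is $-0.26(1+\tau_2)^2+0.2598+0.1834t_2$. For $p_2\ge1/2$ it is $-0.26(1-\tau_2^2)+0.2598-0.1834t_2$. Both are negative by (4). Lower the larger coordinate, or both coordinates once they are equal, until their sum is 1. This does not decrease $\Phi$, so $\Phi\le0.16$.

*Case $p_1+p_2<1$.* Here $d=y$, and it suffices to prove
$$h_1h_2-0.3668\,p_1p_2\le0.16+0.553(1-p_1-p_2).$$
For $p_2=0$ this follows from the third bound in Lemma 6(a). For $p_1\ge1/2$ the left side is convex in $p_2\in[0,1-p_1]$, and both endpoints have been checked. For $p_1<1/2$ the product $h_1h_2$ depends only on $p_1+p_2$. Moving the two coordinates apart with their sum fixed increases the left side, until $p_1=1/2$ or $p_2=0$. □

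### 5.2 Longer clauses

PROOF: [Of Theorem 7] Let $k\ge3$. Assume that (5) holds for clauses of length $k-1$, and suppose for a contradiction that $Q>0.16+0.63y$.

**Claim 1** *Every literal is active, and $\rho_{ij}\le0.923$ for $i\ne j$.*

PROOF: [Of Claim 1] Let $\pi_i$ be the probability under $\mu$ that literal $i$ is the only true one, and let $B_i=h_i+\delta_i$. Deleting literal $i$ and applying the induction hypothesis gives
$$Q\le B_i\big(0.16+0.63(y+\pi_i)\big).$$
Hence $\pi_i>0.2539\,(1/B_i-1)$. If $p_i\le0.04$, this gives $\pi_i>0.047>p_i$. If $p_i\ge0.96$, it gives $\pi_i>1$. Both are impossible, so the literal is active. Lemma 6(b) also yields $\pi_i\ge0.077\sigma_i^2$.

We have $p_iq_j=c_{ij}+\Pr[b_i=1,b_j=0]\ge c_{ij}+\pi_i$, and similarly $p_jq_i\ge c_{ij}+\pi_j$. If $c_{ij}>0$, then
$$\sigma_i\sigma_j\ge\sqrt{(c_{ij}+\pi_i)(c_{ij}+\pi_j)}\ge c_{ij}+\sqrt{\pi_i\pi_j}\ge c_{ij}+0.077\sigma_i\sigma_j.\qquad\square$$

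Define
$$P=y+\sum_ip_i,\qquad X=P-1,\qquad S=1.451k+1.332P,\qquad K=\prod_iK(p_i).$$
Since $P=\mathbf E\max\{1,\sum_ib_i\}$, we have $1\le P\le k$. Also define
$$Z=\sum_{i\ne j}\lambda_i\lambda_jc_{ij},\qquad Z_0=XS-1.7P+0.015k,$$
where the sum is over ordered pairs.

**Claim 2** $Z\le Z_0+P\min\{1.7,\ 9.7y\}+4.5(K-1)$.

PROOF: [Of Claim 2] Put $d_i=\lambda_i-\lambda_0\ge0$ and $m_i=\lambda_0(2\lambda_i-\lambda_0)\ge0$. Then $d_i^2+m_i=\lambda_i^2$, and
$$Z=\sum_{i\ne j}d_id_jc_{ij}+\sum_im_i\sum_{j\ne i}c_{ij}.$$

For the first sum we use $c_{ij}\le\mathbf E[b_ib_j]\min\{q_i,q_j\}\le \mathbf E[b_ib_j]\sqrt{q_iq_j}$. If exactly $l\ge1$ literals are true, then
$$\sum_{i\ne j}b_ib_j\,d_id_j\sqrt{q_iq_j}\le(l-1)\sum_id_i^2q_i.$$
Taking expectations, the first sum is at most $X\sum_id_i^2q_i$.

For the second sum, note that if literal $i$ is false and the clause is true, then some other literal is true. Thus
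$$\sum_{j\ne i}c_{ij}=\sum_{j\ne i}\big(q_ip_j-\Pr[b_i=0,b_j=1]\big)\le q_i(P-y-p_i)-(q_i-y)=Xq_i-p_i(q_i-y).$$
Combining the two estimates,
$$Z\le X\sum_i\lambda_i^2q_i-\sum_im_ip_i(q_i-y).$$

The first term is at most $XS$ by Lemma 6(c). The last sum is nonnegative, because $y\le q_i$. By Lemma 6(d) and $\sum_i(K(p_i)-1)\le K-1$, it is also at least
$$(1.7-8y)(P-y)-0.015k-4.5(K-1).$$
Finally, $(1.7-8y)(P-y)\ge1.7P-9.7yP$. The two lower bounds on the last sum give the two terms of the minimum. □

Put $w_i=\delta_i/h_i=\frac23\lambda_i\sigma_i$ and $u_i=w_i\xi_i$, and let $H=c^ke^{-\gamma P}$. Then
$$Q=\frac{He^{\gamma y}}K\ \mathbf E\prod_i(1+u_i).\tag{6}$$
By Cauchy–Schwarz and Lemma 6(c),
$$\sum_iw_i\le T:=\tfrac23\sqrt{PS},\qquad\sum_iw_i^2\le s:=\tfrac49\cdot2.04\,P .$$

We bound the expectation in (6) by an increasing affine function $F_k$ of $Z$. Write
$$a=\tfrac49\cdot0.38\,Z+0.0473\,\frac{k-1}{2k}\,T^2,\qquad M=\frac{(1+T/k)^k+(1-T/k)^k}2 .$$
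Set $F_3(Z)=1+a$. For $4\le k\le8$, set
$$F_k(Z)=1+a+\frac{k-2}{24k}\Big((k-4)\,s\,(s+2a)+3s^2\Big)+\binom k6\Big(\frac Tk\Big)^6+\binom k8\Big(\frac Tk\Big)^8 .$$
For $k\ge9$, set
$$F_k(Z)=1+\frac{M-1}{T^2}\Big(0.9527\,s+0.0473\,T^2+\tfrac49\cdot0.76\,Z\Big).$$

**Claim 3** $\mathbf E\prod_i(1+u_i)\le F_k(Z)$.

PROOF: [Of Claim 3] Let $e_l$ be the $l$-th elementary symmetric polynomial, and let $W=\sum_iu_i$. The vectors $\mathbf u$ and $-\mathbf u$ have the same distribution, so $\mathbf Ee_l(\mathbf u)=0$ for odd $l$. Maclaurin's inequality gives
$$|e_l(\mathbf u)|\le e_l(\mathbf w)\le\binom kl(T/k)^l.$$
By Claim 1 we may apply (2) to every pair. This gives $\mathbf Ee_2(\mathbf u)\le a$, which settles $k=3$.

Let $4\le k\le8$, and write $s_l=\sum_iu_i^l$. Newton's identities give
$$24e_4=W^4-6W^2s_2+3s_2^2+8Ws_3-6s_4.$$
Cauchy–Schwarz, applied to the numbers $u_i^2-\frac23Wu_i$, gives
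$$s_4-\tfrac43Ws_3+\tfrac49W^2s_2\ge\tfrac1k\big(s_2-\tfrac23W^2\big)^2 .$$
Substituting this, and then using $W^2\le ks_2$, we obtain
$$24e_4\le\Big(1-\frac8{3k}\Big)W^4+\Big(\frac8k-\frac{10}3\Big)W^2s_2+\Big(3-\frac6k\Big)s_2^2\le\frac{k-2}k\Big((k-4)s_2W^2+3s_2^2\Big).$$
Now use $s_2\le s$ and $\mathbf EW^2\le s+2a$, and bound $e_6$ and $e_8$ by Maclaurin's inequality.

Let $k\ge9$. The factors $1+u_i$ are nonnegative, so their product is at most $(1+W/k)^k$. Only the even part of this polynomial contributes to its expectation. That part is convex in $W^2\in[0,T^2]$, and so it is at most $1+(M-1)W^2/T^2$. By (2),
$$\mathbf EW^2\le(1-0.0473)\sum_iw_i^2+0.0473\Big(\sum_iw_i\Big)^2+\tfrac49\cdot0.76\,Z.\qquad\square$$

For each $k$, the quantities $H$, $F_k(Z_0)$ and the slope $F_k'$ depend only on $P$.

**Claim 4** *For $k\ge3$ and $1\le P\le k$, we have $HF_k(Z_0)\le0.16$ and $PHF_k'\le0.03552$.*

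PROOF: [Of Claim 4] *Lengths $3\le k\le8$.* The first assertion says that $F_k(Z_0)\le R_ke^{\gamma X}$, where $R_k=0.16e^\gamma/c^k$. Substituting $P=1+X$ makes $F_k(Z_0)$ a polynomial in $X$. The table lists its coefficients rounded up, and $R_k$ rounded down.

| $k$ | $R_k$ | $1$ | $X$ | $X^2$ | $X^3$ | $X^4$ |
|---|---|---|---|---|---|---|
| 3 | 0.7609 | 0.7604 | 0.723 | 0.235 | 0 | 0 |
| 4 | 0.904 | 0.831 | 1.088 | 0.287 | 0 | 0 |
| 5 | 1.075 | 0.871 | 1.459 | 0.386 | 0.011 | 0 |
| 6 | 1.279 | 0.914 | 1.877 | 0.535 | 0.029 | 0.002 |
| 7 | 1.521 | 0.963 | 2.349 | 0.741 | 0.056 | 0.004 |
| 8 | 1.808 | 1.019 | 2.884 | 1.012 | 0.096 | 0.009 |

Terms of degrees 5 to 8 occur only for $k\ge6$. Their coefficients are below $10^{-3},10^{-4},10^{-5},10^{-6}$, respectively, and hence below those of $R_ke^{\gamma X}$. The first five Taylor coefficients of $e^{\gamma X}$ are at least $1,\ 1.04,\ 0.5408,\ 0.187,\ 0.048$.

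For $k=3$ the comparison holds coefficient by coefficient. For the other lengths, $R_ke^{\gamma X}-F_k(Z_0)$ is at least the quadratic shown below. In the last three rows we have used $X^3\ge2X^2-X$ and $X^4\ge2X^2-1$.

| $k$ | lower bound |
|---|---|
| 4 | $0.073-0.148X+0.201X^2$ |
| 5 | $0.204-0.341X+0.195X^2$ |
| 6 | $0.306-0.757X+0.694X^2$ |
| 7 | $0.489-0.996X+0.675X^2$ |
| 8 | $0.712-1.246X+0.603X^2$ |

All five discriminants are negative.

For the slope, note that $F_k'\le\frac49\cdot0.38\,(1+(k-3)s/12)$ and $H=\frac c4\,c^{k-3}e^{-\gamma X}$. Since $Pe^{-\gamma X}\le1$ and $P^2e^{-\gamma X}\le4/e$,
$$PHF_k'\le\tfrac49\cdot0.38\cdot\tfrac c4\cdot c^{k-3}\big(1+0.112(k-3)\big)\le\tfrac49\cdot0.38\cdot\tfrac c4<0.03552 .$$

*Lengths $k\ge9$.* Put $p=P/k$ and $w=T/k$, so that $w^2=\frac49p(1.451+1.332p)$. We have
$$e^{0.79p}/c-1\ge0.189+0.939p+0.371p^2.$$
The square of the right side exceeds $w^2$ by at least
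$$0.0357-0.29p+0.4299p^2+0.696p^3\ \ge\ 0.0357-0.3237p+0.736p^2\ >\ 0 .$$
The first inequality here uses $p(p-0.22)^2\ge0$, and the last quadratic has negative discriminant. It follows that $H(1+w)^k\le e^{-P/4}$.

Also $w\le1.12$, $S\ge14.39$ and $T\ge2.528$. Hence $|1-w|^k\le e^{-T}\le0.08$, and so
$$HM\le\tfrac12e^{-P/4}+0.04H.\tag{7}$$
In particular $PHF_k'=0.76\,H(M-1)/S<0.03$.

Now write $F_k(Z_0)=1+(M-1)\theta$, where
$$\theta=0.0473+0.76\Big(1-\frac1P\Big)+\frac{0.651508}S+\frac{0.0114\,k}{PS}.$$
We have $k/S\le1/1.451$. By Cauchy–Schwarz,
$$\frac1S\le\frac1{13.059+1.332P}\le\frac{0.83^2}{13.059}+\frac{0.17^2}{1.332P}.$$
Therefore $\theta\le\bar\theta:=0.8417-0.738/P$. Using (7) and $2c^9<0.421$,
$$2e^{P/4}HF_k(Z_0)\le\bar\theta+0.421\,e^{-0.79P}(1-0.96\bar\theta)\le\psi(P):=0.8417-\frac{0.738}P+\frac{0.21}{P^2}.$$
The last step uses $Pe^{-0.79P}\le0.466$ and $P^2e^{-0.79P}\le0.868$.

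It remains to show that $\psi(P)\le0.32e^{P/4}$. For $P\ge4$ we have $\psi<0.85<0.32e$. For $1\le P\le4$ the function $\psi$ is concave, and comparing tangents at 2 gives
$$\psi(P)\le0.5252+0.132(P-2)\le0.32\,e^{1/2}\Big(1+\frac{P-2}4\Big)\le0.32e^{P/4}.\qquad\square$$

We can now finish the induction. Since $4.5\cdot0.03552<0.16$, equation (6) and Claims 2–4 give
$$Q\le\frac{e^{\gamma y}}K\Big(0.16+0.03552\min\{1.7,9.7y\}+0.16(K-1)\Big)\le e^{\gamma y}\big(0.16+\min\{0.061,\,0.35y\}\big).$$
On $[0,0.175]$ we use the convex bound $e^{\gamma y}(0.16+0.35y)$. It equals $0.16$ at the left end and is below $0.266$ at the right end. On $[0.175,1]$ we use the convex bound $0.221e^{\gamma y}$, whose end values are below $0.266$ and $0.63$. The line $0.16+0.63y$ takes the values $0.16$, $0.27025$ and $0.79$ at the three points. Thus (5) holds, which is the desired contradiction. □

## 6 The Max Sat problem

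**Theorem 9 (Approximation for Max Sat)** *Consider weighted Max Sat with no restriction on clause lengths.*

1. *There is a randomized parallel algorithm that, given $\epsilon>0$, finds an assignment of expected weight at least $(0.84-\epsilon)\,\mathsf{opt}$. It uses $O(N)$ processors and $\mathrm{poly}(1/\epsilon,\log N)$ time.*
2. *For every fixed $\epsilon>0$, there is a deterministic $(0.84-\epsilon)$-approximate* NC *algorithm.*
3. *There is a randomized sequential algorithm with expected ratio $0.84-o(1)$ and running time $N(\log N)^{O(1)}$.*

PROOF: Scale the total weight to 1, so that $\mathsf{opt}\ge1/2$. An additive loss of $O(\epsilon)$ is then enough, after rescaling $\epsilon$.

Apply Theorem 4 to the clauses with at most 44 literals, and round as in Definition 5. Theorem 7 applies to each clause in $J$. By Lemma 6(b), a clause with 45 or more literals fails with probability at most $0.96^{45}<0.16$, whatever the vectors and the signs are. The expected satisfied weight is therefore at least $0.84\,\mathsf{opt}-O(\epsilon)$.

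Finite precision causes no difficulty. Before normalization, the vectors of Theorem 4 can be taken rational, so each $p_i$ can be compared exactly with $0.04$ and $0.96$. For an active variable, the Gaussian in step 1 has variance bounded away from zero. Approximating these Gaussians and the coin biases therefore costs $O(\epsilon)$. This proves Part (1). Part (3) follows by simulating the algorithm sequentially with $\epsilon=1/\log N$.

For Part (2) we use bounded independence, as was done for hyperplane rounding in [DKN10]. We first observe that there are $r$ and $\vartheta>0$, depending only on $\epsilon$, with the following property. Suppose that the moments of order at most $r$ of a random vector in at most 44 dimensions are within $\vartheta$ of those of a centered Gaussian with unit variances. Then the distributions of their sign patterns are within $\epsilon$ in total variation.

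Indeed, otherwise take counterexamples with $r\to\infty$ and $\vartheta\to0$. Pass to a subsequence of fixed dimension along which the Gaussian covariance matrices converge. By the method of moments, both sequences of vectors converge weakly to the same Gaussian. That Gaussian gives measure zero to the coordinate hyperplanes, so the two sign distributions have the same limit. This is a contradiction.

Now replace each coordinate of $\mathbf g$ by $L^{-1/2}$ times a sum of $L$ random signs, where all these signs together are $r$-wise independent. Consider a joint moment, of order at most $r$, of projections on unit vectors. Its expansion differs from the Gaussian one only in terms where some sign occurs at least four times. These terms total $O_r(1/L)$, so a constant $L$ suffices.

In step 2, round the biases to $O(\log(1/\epsilon))$ bits. It is enough that the coins be 45-wise independent, since the analysis uses at most 45 literals of any clause. By Theorem 3, both steps have sample spaces of polynomial size. We try all pairs of sample points in parallel and return the best assignment. □

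## 7 Conclusions

Together with [BHPZ26], Theorem 7 places the integrality ratio of the standard relaxation of Max Sat between 0.84 and 0.8734. Any fixed ratio below 0.84 is attained in NC. We have made no attempt to reduce the constants in the running time, which are very large.

Our analysis uses only the symmetry and the pairwise correlations of the Gaussian signs. Information about their higher moments might allow larger shifts $\delta$, and perhaps a ratio above the conjectured 0.8434. Another question is whether the ratio 0.84 − o(1) can be reached in quasi-linear time deterministically, as Trevisan's 3/4 − o(1) can.

## References

[ABI86] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7, 1986.

[ABZ05] A. Avidor, I. Berkovitch, and U. Zwick. Improved approximation algorithms for MAX NAE-SAT and MAX SAT. In *Proc. of WAOA 2005*, LNCS 3879.

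[Ach03] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *Journal of Computer and System Sciences*, 66, 2003.

[AK07] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. In *Proc. of STOC*, 2007.

[AW02] T. Asano and D. P. Williamson. Improved approximation algorithms for MAX SAT. *Journal of Algorithms*, 42, 2002.

[BHPZ26] J. Brakensiek, N. Huang, A. Potechin, and U. Zwick. No polynomial-time 7/8-approximation algorithm for MAX SAT, assuming UGC and P ≠ NP. arXiv:2611.38240, 2026.

[Den26] B. Deng. A 5/6-approximation algorithm for general weighted MAX-SAT. arXiv:2612.14603, 2026.

[DKN10] I. Diakonikolas, D. M. Kane, and J. Nelson. Bounded independence fools degree-2 threshold functions. In *Proc. of FOCS*, 2010.

[FL06] U. Feige and M. Langberg. The RPR² rounding technique for semidefinite programs. *Journal of Algorithms*, 60, 2006.

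[GW94] M. X. Goemans and D. P. Williamson. New 3/4-approximation algorithms for the maximum satisfiability problem. *SIAM Journal on Discrete Mathematics*, 7, 1994.

[GW95] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42, 1995.

[Hås01] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48, 2001.

[LLZ02] M. Lewin, D. Livnat, and U. Zwick. Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems. In *Proc. of IPCO*, 2002.

[LO16] J. Li and R. O'Donnell. Bounding laconic proof systems by solving CSPs in parallel. ECCC TR16-142, 2016.

[RS09] P. Raghavendra and D. Steurer. How to round any CSP. In *Proc. of FOCS*, 2009.

[Ste10] D. Steurer. Fast SDP algorithms for constraint satisfaction problems. In *Proc. of SODA*, 2010.

[Tre98] L. Trevisan. Parallel approximation algorithms by positive linear programming. *Algorithmica*, 21, 1998. Manuscript of September 1996.
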